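# How Much Variance Reduction Survives the Powerball Function? Tight Complexity for Every Mini-Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The PB-SVRGE algorithm of Yang (2023) applies the Powerball function $\operatorname{sign}(v)|v|^\gamma$ to each coordinate of the SVRG gradient estimator. This destroys unbiasedness, so it is natural to ask how many gradient steps one epoch is still worth. For $0<\gamma<1$, mini-batch size $b\le n/4$, epoch length $K$ and the best constant learning rate, we prove that the worst-case answer on smooth non-convex sums of $n$ functions is of order

$$H=\min\Big\{K,\ \big(b^{(1+\gamma)/2}K^\gamma\big)^{1/(1+2\gamma)},\ b^{(1+\gamma)/2}\Big\}.$$

That is, for small $\varepsilon$, $\Theta(L\Delta/(H\varepsilon^2))$ epochs are necessary and sufficient to reach expected gradient norm $\varepsilon$. The resulting gradient complexity has three regimes, separated by $b=n^{1/(2+\gamma)}$ and $b=n^{2/3}$. With a constant mini-batch size the method is no faster than gradient descent, and it attains the $n^{2/3}$ rate of SVRG only when $b\asymp n^{2/3}$. Moreover, at any fixed learning rate, sufficiently long epochs can drive a convex objective to $+\infty$.

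**Keywords:** Powerball function, variance reduction, mini-batching, lower bounds, non-convex optimization

## 1. Introduction

Training a model on $n$ examples typically leads to the problem

$$\min_{w\in\mathbb R^d} f(w)=\frac1n\sum_{i=1}^n f_i(w),\tag{1}$$

with smooth and possibly non-convex components. Let $L$ be the smoothness constant and $\Delta$ the initial optimality gap. Gradient descent reaches gradient norm $\varepsilon$ after $O(nL\Delta/\varepsilon^2)$ component gradients. SVRG (Johnson and Zhang, 2013) lowers the factor $n$ to $n^{2/3}$, and it does so at every mini-batch size up to $n^{2/3}$ (Reddi et al., 2016a; see also Allen-Zhu and Hazan, 2016).

Powered methods pass the search direction through the Powerball function (Yuan et al., 2019; Zhou et al., 2020). Yang (2023) combined this function with the SVRG estimator in the PB-SVRGE algorithm, and reported good performance with constant learning rates and mini-batches of size ten. The guarantee stated there, however, has a residual proportional to $1/b$, and is used with mini-batches that grow with the number of iterations. It does not tell us what the snapshot achieves at a given mini-batch size.

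The difficulty is that noise acts on the *mean* of a powered step. Symmetric noise shortens the mean step, and skewed noise can reverse it. In SVRG the noise in one coordinate also grows with the distance travelled by the others. We determine the combined cost of these effects.

### 1.1 Our Contributions

- We prove that PB-SVRGE needs $O(1+L\Delta/(H\varepsilon^2))$ epochs for every $b$ and $K$, with an explicit constant learning rate and no bounded-variance assumption (Theorem 1).

- We prove a matching lower bound for every constant learning rate, in dimension five (Theorem 2). One of the constructions shows that long epochs can climb without bound on a convex objective (Corollary 2).

- We deduce that the optimally tuned gradient complexity is $\Theta(\Gamma L\Delta/\varepsilon^2)$, with $\Gamma$ as follows (Corollary 1).

| Mini-batch size | $\Gamma$ |
|---|---|
| $1\le b\le n^{1/(2+\gamma)}$ | $n\,b^{-(1+\gamma)/2}$ |
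| $n^{1/(2+\gamma)}\le b\le n^{2/3}$ | $n^{2/3}\,(n^{2/3}/b)^{(1-\gamma)/(2+4\gamma)}$ |
| $n^{2/3}\le b\le n$ | $b$ |

### 1.2 Notation

Fix $\gamma\in(0,1)$ and the conjugate exponents $p=1+\gamma$ and $q=p/\gamma$. We write $\sigma(v)=\operatorname{sign}(v)|v|^\gamma$, applied coordinatewise. The letters $c,C$, with or without subscripts, are positive constants depending only on $\gamma$. Those without subscripts may change from line to line.

A subscript $S$ denotes the average over a mini-batch $S\subseteq[n]$. The symbol $\mathbb E_k$ is expectation given everything before inner step $k$ of the current epoch. The symbol $\overline{\mathbb E}$ is expectation followed by averaging over all steps of the run, and $\overline{\mathbb P}$ is the corresponding probability. For a real process $U$, put $\bar U=(\overline{\mathbb E}|U|^p)^{1/p}$.

### 1.3 Organization of the Work

Section 2 reviews earlier results. Section 3 proves the upper bound, and Section 4 proves the lower bound and its consequences. Section 5 concludes. The paper is theoretical and reports no experiments.

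## 2. Related Work

The closest work is Yang (2023). Its analysis assumes bounded variance and chooses the learning rate from the current estimator. We study its algorithm but use none of its theorems.

The bias of the sign function, which is the case $\gamma=0$, is well known. Karimireddy et al. (2019) used skewed noise to make signSGD move in the wrong direction. Bernstein et al. (2018) suggested controlling the sign of a mini-batch gradient by the Berry–Esseen theorem, and Safaryan and Richtárik (2021) derived mini-batch conditions in this way. Our Lemmas 5 and 2 build on these two ideas. An additional obstacle here is that the SVRG noise vanishes at each snapshot, so a hard instance must regenerate it through the algorithm's own motion.

Other variance-reduced sign methods change the algorithm. Chzhen and Schechtman (2023) add uniform noise before taking the sign, and Jiang et al. (2024) use a recursive estimator.

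For SVRG followed by a proximal map, Reddi et al. (2016b) and Li and Li (2018) obtained the factor $n/\sqrt b+b$. This is the natural benchmark for SVRG with a nonlinear step. Recursive estimators attain the factor $\sqrt n$ (Fang et al., 2018), which is optimal in high dimension even under individual smoothness (Peng et al., 2026). Our lower bounds concern PB-SVRGE itself and are polynomially larger than this general limit.

## 3. Powered Stochastic Optimization with a Fixed Mini-Batch Size

We consider the algorithm of Yang (2023) with a constant learning rate.

**Algorithm 1 (PB-SVRGE).**
**Input:** $\tilde w^0$, number of epochs $N$, epoch length $K$, mini-batch size $b$, learning rate $\eta$.

For $s=0,\dots,N-1$:

1. Set $w_0=\tilde w=\tilde w^s$ and compute $\nabla f(\tilde w)$.
2. For $k=0,\dots,K-1$, draw a fresh uniform $b$-subset $S\subseteq[n]$ and set
$$v_k=\nabla f_S(w_k)-\nabla f_S(\tilde w)+\nabla f(\tilde w),\qquad w_{k+1}=w_k-\eta\,\sigma(v_k).$$
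3. Set $\tilde w^{s+1}=w_K$.

**Output:** $\hat w$, drawn uniformly from the $NK$ iterates $w_k$ with $k<K$.

**Remark 1.** (i) An epoch costs $n+2bK$ component gradients.

(ii) Put $F_i(w)=(\varepsilon^2/L)f_i(Lw/\varepsilon)$. This multiplies gradients by $\varepsilon$, smoothness constants by $L$ and gaps by $\varepsilon^2/L$. A run on $(F_i)$ with rate $\eta$ corresponds exactly to a run on $(f_i)$ with rate $\eta L\varepsilon^{\gamma-1}$.

### 3.1 Convergence Analysis of PB-SVRGE

**Assumption 1.** *Each $f_i$ is differentiable, and $|\partial_jf_i(w)-\partial_jf_i(w')|\le L_j\|w-w'\|_q$ for all $i,j,w,w'$, where $\|(L_1,\dots,L_d)\|_p\le L$.*

**Assumption 2.** *$f(\tilde w^0)-\inf f\le\Delta$.*

Assumption 1 implies Euclidean $L$-smoothness of the components. Conversely, Euclidean $L'$-smoothness implies Assumption 1 with $L=d^{1/2+(1-\gamma)/p}L'$. The two are therefore equivalent in fixed dimension. Assumption 1 also gives

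$$f(w')\le f(w)+\nabla f(w)\cdot(w'-w)+\tfrac L2\|w'-w\|_q^2.\tag{2}$$

We will use the elementary inequalities

$$|\sigma(a)-\sigma(a')|\le2|a-a'|^\gamma,\qquad \sigma(1+a)\ge1-2|a|,\tag{3}$$

and the following form of Hölder's inequality, valid on any measure space when $A\ge|g|$:

$$\Big(\int|g|^p\Big)^{2/p}\le\Big(\int g^2A^{\gamma-1}\Big)\Big(\int A^p\Big)^{(1-\gamma)/p}.\tag{4}$$

Throughout, $0\cdot0^{\gamma-1}$ is read as $0$.

**Lemma 1.** *For $g>0$ and $a\in\mathbb R$,*

$$\gamma g(g+|a|)^{\gamma-1}\le\tfrac12[\sigma(g+a)+\sigma(g-a)]\le g^\gamma.$$

*Hence, if $Z$ is symmetric with variance $\nu^2$, then $\gamma g(g+\nu)^{\gamma-1}\le\mathbb E\sigma(g+Z)\le g^\gamma$.*

**Proof.** The middle expression equals $\frac\gamma2\int_{a-g}^{a+g}|u|^{\gamma-1}du$. This integral is largest at $a=0$, and its integrand is at least $(g+|a|)^{\gamma-1}$. The second claim follows from Jensen's inequality. ∎

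The next lemma shows that the bias is governed by the contribution $h$ of a single sample. This can be $\sqrt b$ times smaller than the standard deviation $\nu$.

**Lemma 2.** *Let $\sum_i\xi_i=0$ and $|\xi_i|\le bh$. Put $\nu^2=\mathbb E\xi_S^2$ and $m=\mathbb E\sigma(g+\xi_S)$. Then:*

*(a) $|m|\le C(|g|+h)(|g|+h+\nu)^{\gamma-1}$.*

*(b) If $|g|\ge C_0h$, then $gm\ge c\,g^2(|g|+\nu)^{\gamma-1}$.*

**Proof.** We use the combinatorial central limit theorem. Let $(A_{ij})$ be an $n\times n$ array with zero row and column sums, and let $\pi$ be a uniform permutation. The sum $\sum_iA_{i\pi(i)}$ has variance $\nu^2=\sum A_{ij}^2/(n-1)$. If $\nu>0$, its standardized distribution function $F$ and the standard normal one $\Phi$ satisfy

$$\|F-\Phi\|_\infty+\|F-\Phi\|_1\le \frac{C}{n\nu^3}\sum_{i,j}|A_{ij}|^3.$$

The supremum bound is due to Bolthausen (1984), and the $L^1$ bound to Goldstein (2007, Theorem 6.1). For $A_{ij}=(\mathbf 1_{i\le b}-b/n)\xi_j/b$, the sum is distributed as $\xi_S$ and $|A_{ij}|\le h$. Thus

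$$\|F-\Phi\|_\infty+\|F-\Phi\|_1\le Ch/\nu.\tag{5}$$

Changing all signs if necessary, assume $g\ge0$. Let $\psi(u)=\int\sigma(u+x)\,d\Phi(x)$. Then $\psi(0)=0$ and $0\le\psi'\le C$. Integrating by parts and splitting the integral at $|g/\nu+x|=1$ gives

$$|m-\nu^\gamma\psi(g/\nu)|\le\nu^\gamma\int\gamma|g/\nu+x|^{\gamma-1}|F(x)-\Phi(x)|\,dx\le Ch\nu^{\gamma-1}.\tag{6}$$

If $\nu>g+h$, this proves (a). Otherwise (a) follows from $|m|\le(g+\nu)^\gamma$.

For (b), assume $g>0$. If $g\ge4\nu$, then (3) gives $m\ge g^\gamma(1-2\nu/g)\ge g^\gamma/2$. If $g<4\nu$, then Lemma 1 and (6) give $m\ge(\gamma g/5-Ch)\nu^{\gamma-1}$, which suffices for large $C_0$. ∎

We now define the parameters used in both the upper and the lower bound:

$$B=b^{p/2},\qquad H=\min\{K,(BK^\gamma)^{1/(1+2\gamma)},B\},$$

$$r=\min\{K/H,B\}^{1/2},\qquad \delta=r^{-(1-\gamma)/p},\qquad \eta_\star=Hr^{1-\gamma}/K.$$

Direct substitution gives

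$$\begin{array}{ll}
K\le\sqrt b:& H=K,\quad r=\delta=1;\\
\sqrt b\le K\le B^2:& H=\sqrt b\,r\delta,\quad K=Hr^2;\\
K\ge B^2:& H=\sqrt b\,r\delta=B=r^2=b\delta^2.
\end{array}\tag{7}$$

In all cases $\delta\le1$, $\delta^p=r^{\gamma-1}$ and $\eta_\star K\delta^p=H$. Using $r^2\le B$, we also have

$$1\le r^2\le H\le b,\qquad Hr^2\le K,\qquad H/\delta\le\min\{\sqrt b\,r,\ b\delta\}.\tag{8}$$

Informally, noise of size $r$ makes a coordinate of slope one decrease the objective no faster than a noiseless coordinate of slope $\delta$. The latter must travel a distance $H/\delta$ to lower the objective by $H$. The last inequality in (8) keeps the resulting noise below $r$ and the resulting bias below $\delta$.

**Theorem 1.** *Under Assumptions 1 and 2, let $1\le b\le n$, $K\ge1$, $\varepsilon>0$ and $\eta=\eta_\star\varepsilon^{1-\gamma}/L$. If $N\ge L\Delta/(H\varepsilon^2)$, then*

$$\big(\mathbb E\|\nabla f(\hat w)\|_p^p\big)^{1/p}\le C\varepsilon.$$

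**Proof.** By Remark 1, assume $L=\varepsilon=1$. At a given step, write

$$g=\nabla f(w_k),\quad G=\|g\|_p,\quad R=\|w_k-\tilde w\|_q,\quad m=\mathbb E_k\sigma(v_k).$$

Lemma 2 applies to coordinate $j$ with $h_j=2L_jR/b$ and $\nu_j\le L_jR/\sqrt b$. For a large enough $C_1$,

$$|m_j|^q+g_j^2(|g_j|+\nu_j)^{\gamma-1}\le C\,(g_jm_j+C_1h_j^p).\tag{9}$$

Indeed, if $|g_j|\ge C_0h_j$, this follows from part (b) and the bound $|m_j|^{1/\gamma}\le C|g_j|$ of part (a). Otherwise $|g_jm_j|$ and both terms on the left are at most $Ch_j^p$.

Define

$$P=\overline{\mathbb E}\sum_j(g_jm_j+C_1h_j^p),\qquad V=\bar G+\bar R/\sqrt b.$$

These numbers are finite because the run has finitely many outcomes. By the inequalities of Jensen and Minkowski,

$$\overline{\mathbb E}\|v\|_p^p\le\overline{\mathbb E}\sum_j(|g_j|+\nu_j)^p\le V^p,\qquad \overline{\mathbb E}\|\sigma(v)\|_q^2=\overline{\mathbb E}\|v\|_p^{2\gamma}\le V^{2\gamma}.$$

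We derive three inequalities. First, (4) and (9) give

$$\bar G^2\le CPV^{1-\gamma}.\tag{10}$$

Second, summing (2) over the run gives

$$P\le\frac{\Delta}{\eta KN}+\frac\eta2V^{2\gamma}+C(\bar R/b)^p.\tag{11}$$

Third, split $w_k-\tilde w$ into its drift and martingale parts. The drift has norm at most $\eta$ times the sum of $\|m\|_q$ over the epoch, and $\overline{\mathbb E}\|m\|_q^q\le CP$ by (9). The 2-smoothness of $\ell_q$ (Ball et al., 1994) gives $\mathbb E\|M_k\|_q^2\le(q-1)\sum_{l<k}\mathbb E\|M_{l+1}-M_l\|_q^2$ for every martingale with $M_0=0$. Since $p\le2\le q$, we obtain

$$\bar R\le C\eta KP^{1/q}+C\eta\sqrt K\,V^\gamma.\tag{12}$$

Let $z=\max\{1,P^{1/p}/\delta,V/r\}$. By (8) and the choice of $\eta$ and $N$,

$$\eta K\delta^\gamma=\frac H\delta,\qquad \eta\sqrt K\,r^\gamma\le\sqrt H\le\frac H\delta,\qquad \eta r^{2\gamma}\le\delta^p,\qquad \frac{\Delta}{\eta KN}\le\delta^p.$$

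Thus (12) gives $\bar R\le C(H/\delta)z^\gamma$. By (8), it follows that $\bar R/b\le C\delta z^\gamma$ and $\bar R/\sqrt b\le Crz^\gamma$. Now (11) gives $P\le C\delta^pz^{2\gamma}$, and then (10) gives $\bar G^2\le Cz^p$.

Both $\gamma$ and $2\gamma/p$ are at most $p/2$, so these bounds imply $z\le Cz^{p/2}$. As $p<2$, we conclude that $z\le C$ and $\bar G\le C$. ∎

With $K=\lceil n/b\rceil$, Theorem 1 gives $O(n+\Gamma L\Delta/\varepsilon^2)$ component gradients, where

$$\Gamma=\max\Big\{\frac n{b^{(1+\gamma)/2}},\ \ n^{2/3}\Big(\frac{n^{2/3}}b\Big)^{\frac{1-\gamma}{2+4\gamma}},\ \ b\Big\}.\tag{13}$$

This is polynomially smaller than the benchmark $n/\sqrt b+b$ whenever $b=n^\theta$ with $0<\theta<2/3$. For example, $\gamma=1/2$ and $b=n^{2/5}$ give $n^{7/10}$ in place of $n^{4/5}$.

## 4. Powered Stochastic Optimization on Hard Instances

Fix $K$, $b\le n/4$, $\eta>0$ and $D\ge K^2$, and write $t=\eta/\eta_\star$. Call a finite sum in dimension at most five, together with its starting point, *hard* if:

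- it satisfies Assumptions 1 and 2 with $L\le C$ and $\Delta\le CD$;
- $\mathbb E\|\nabla f(\hat w)\|_p>c$ for all $1\le N\le cD/H$.

We will construct a hard instance for every $\eta$, using two kinds of noise.

*Symmetric noise.* Let $\lfloor n/2\rfloor$ of the numbers $a_i$ equal $a$, let as many equal $-a$, and let any remaining one be zero. Choose $a>0$ so that the symmetric variable $\zeta=\sqrt b\,a_S$ has variance one. This means $a^2\frac{n-b}{n-1}\frac{2\lfloor n/2\rfloor}n=1$, so $a\le2$.

*Skewed noise.* Let $n_0=\lfloor n/(4b)\rfloor$, $e_i=n_0/n-\mathbf 1_{i\le n_0}$ and $\alpha=be_S$. Then $\mathbb E\alpha=0$ and $\mathbb E\alpha^2\le1$. With probability at least $3/4$, we have $\alpha=bn_0/n\in[1/8,1/4]$. Otherwise $\alpha\le-3/4$. Hence $\mathbb E\alpha_+=\mathbb E\alpha_-\ge3/32$, and

$$\mathbb E\sigma(\alpha)\ge\kappa:=\tfrac3{32}\big(4^{1-\gamma}-(4/3)^{1-\gamma}\big)\in(0,1).\tag{14}$$

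A *linear system* is a finite sum $f_i=\ell+Q_i$, where $\ell$ is linear and the quadratic forms $Q_i$ sum to zero. Its estimator is $v_k=\nabla\ell+\nabla Q_S(w_k-\tilde w)$. The displacement sequences of different epochs are therefore independent and identically distributed.

To obtain an objective that is bounded below, we use the convex function $\Psi$ with $\Psi(0)=0$ and $\Psi'(u)=\min\{1,(u+D+1)_+\}$. It equals $u$ for $u\ge-D$ and has minimum $-D-1/2$.

**Lemma 3.** *Consider a linear system in dimension at most five, with coefficients bounded by $C$ and $\|\nabla\ell\|_p\ge1$. Suppose that*

$$\mathbb E[\ell(w_K)-\ell(w_0)]\ge-CH,\qquad \mathbb E[\ell(w_{k+1})-\ell(w_k)]^2\le C\quad(k<K).$$

*Then $f_i=\Psi(\ell)+Q_i$, started at zero, is hard.*

**Proof.** Run the linear system for $N\le cD/H$ epochs. The total variation of $\ell$ over one epoch has second moment at most $CK^2$. By the inequalities of Chebyshev and Kolmogorov, the following holds except with probability $CNK^2/D^2\le Cc$: all these variations, and all centered partial sums of the epoch increments, are at most $D/3$ in absolute value.

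For small $c$, the means of the partial sums are at least $-D/3$. So with probability at least $1/2$, we have $\ell\ge-D$ throughout. On this event the truncated run is identical, and every iterate has gradient $\nabla\ell$. ∎

### 4.1 Analysis of Small Learning Rates

In the first construction, a nearly flat coordinate $x$ moves far from the snapshot. This creates noise that slows two steep coordinates. They receive opposite noise, so their feedback on $x$ is only a martingale.

**Lemma 4.** *Suppose $K>\sqrt b$ and $t^pr^2\le\sqrt K$. The linear system*

$$\ell=\delta x+y+y',\qquad Q_i=a_i\,x(y-y')$$

*satisfies $\mathbb E[\ell(w_K)-\ell(w_0)]\ge-C_2(1+t)^pH$. Each one-step increment of $\ell$ has second moment at most $C\eta^2$.*

**Proof.** We may take $w_0=0$. Put $X=-x/(\sqrt b\,r)$ and $W=(y-y')/(\sqrt b\,\delta)$. Then

$$v=\big(\delta(1+\zeta W),\ 1-\zeta rX,\ 1+\zeta rX\big).$$

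By the symmetry of $\zeta$, the process $W$ is a martingale. By (7) and Lemma 1,

$$X_{k+1}-X_k=\frac tK\sigma(1+\zeta_kW_k),\qquad |W_{k+1}-W_k|\le\frac{2tr^2}K|\zeta_kX_k|^\gamma.$$

Let $\omega=(\mathbb EW_K^2)^{1/2}$. The first relation gives $(\mathbb EX_k^2)^{1/2}\le t(1+\omega)^\gamma$. The second then gives

$$\omega\le2t^pr^2K^{-1/2}(1+\omega)^{\gamma^2}\le2(1+\omega)^{\gamma^2}.$$

Hence $\omega\le C$. By Lemma 1, $y+y'$ changes by at most $2\eta$ per step, so the second-moment claim follows.

Let $A=1+\max_k|W_k|$. Doob's inequality gives $\mathbb EA^2\le C$. By Lemma 1,

$$X_k\ge\frac tK\big(\gamma kA^{\gamma-1}+M_k\big),$$

where $M$ is a martingale with $\mathbb EM_k^2\le Ck$. For $k\ge1$, the inequality $X_k\ge\frac{\gamma tk}{2K}A^{\gamma-1}$ therefore fails with probability at most

$$\frac2{\gamma k}\,\mathbb E\big[|M_k|A^{1-\gamma}\big]\le Ck^{-1/2}.$$

The conditional mean decrease of $y+y'$ at step $k$ is $2\eta m_k$, where $m_k=\mathbb E_k\sigma(1+\zeta_krX_k)\in[0,1]$. Lemma 2(a), with $\nu=r|X_k|$ and $h=2r|X_k|/\sqrt b\le2|X_k|$, gives $m_k\le C\delta^p(|X_k|^{\gamma-1}+|X_k|^\gamma)$. We use this bound where the lower bound on $X_k$ holds, and $m_k\le1$ elsewhere:

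$$\mathbb Em_k\le Ck^{-1/2}+C\delta^p\big((tk/K)^{\gamma-1}+t^\gamma\big).$$

By Lemma 1, the mean decrease of $\delta x$ over the epoch is at most $\eta K\delta^p=tH$. The total mean decrease is thus at most

$$tH+C\eta\sqrt K+CH(t^\gamma+t^p).$$

Finally, $\eta\sqrt K\le tH$ by (8). ∎

### 4.2 Analysis of Long Epochs

In the second construction, skewed noise propels one coordinate away from the snapshot and pushes a steeper coordinate uphill. Define the constants $\Lambda$ and $\rho$ by

$$\Lambda^{1-\gamma}=32/\kappa^2,\qquad \rho^p\Lambda=2/\kappa.$$

In particular, $\rho^p\Lambda^\gamma=\kappa/16$.

**Lemma 5.** *There are $t_0,K_0\ge1$, depending only on $\gamma$, with the following property. Let $K\ge K_0$ and $\mu=(\eta K/(t_0b))^{1/(1-\gamma)}$. The linear system*

$$\ell=\mu(x+\rho\Lambda x'),\qquad Q_i=-\tfrac12e_i(x-\rho x')^2$$

*satisfies $\mathbb E[\ell(w_K)-\ell(w_0)]\ge b\mu^2$. Each one-step increment of $\ell$ has second moment at most $C\eta^2\mu^{2p}$.*

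**Proof.** Take $w_0=0$, and put $u=-(x-\rho x')/(b\mu)$ and $\tau=t_0/K$. Then $v=\mu\big(1+\alpha u,\ \rho(\Lambda-\alpha u)\big)$, and

$$\begin{aligned}
u_{k+1}-u_k&=\tau\big[\sigma(1+\alpha_ku_k)+\rho^p\sigma(\alpha_ku_k-\Lambda)\big],\\
\ell(w_{k+1})-\ell(w_k)&=b\mu^2\tau\big[\rho^p\Lambda\,\sigma(\alpha_ku_k-\Lambda)-\sigma(1+\alpha_ku_k)\big].
\end{aligned}$$

Let $\phi(u_k)$ and $\chi(u_k)$ be the conditional means of the two brackets. For $|u|\le1/4$, (3) and Jensen's inequality give

$$\mathbb E\sigma(1+\alpha u)\ge\tfrac12,\qquad \mathbb E\sigma(\alpha u-\Lambda)\ge-2\Lambda^\gamma.$$

For $u\ge1/4$, monotonicity of $\sigma$, (3) and (14) give

$$\mathbb E\sigma(1+\alpha u)\ge\kappa u^\gamma\ge\kappa/4,\qquad \mathbb E\sigma(\alpha u-\Lambda)\ge\kappa u^\gamma-2\Lambda^\gamma.$$

Also $\mathbb E\sigma(1+\alpha u)\le1+|u|^\gamma$. Therefore

$$\phi(u)\ge\kappa/8\quad\text{and}\quad \chi(u)\ge u_+^\gamma-C_3\qquad\text{for }u\ge-1/4,\tag{15}$$

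where $C_3$ does not depend on $t_0$. Fix $t_0\ge1$ so that $\frac13(\kappa t_0/16-1/4)_+^\gamma-C_3\ge3$.

Both brackets have conditional second moment at most $C(1+|u_k|)^2$. Since $K\tau=t_0$, the discrete Grönwall inequality gives $\mathbb Eu_k^2\le C$. As $b\mu^2\tau=\eta\mu^p$, this proves the second-moment claim.

It also shows that the martingale $M_k=u_k-\tau\sum_{l<k}\phi(u_l)$ satisfies $\mathbb EM_K^2\le C/K$. Thus $\max_k|M_k|\le1/4$ except with probability $C/K$. On this event, induction with (15) gives $u_k\ge\kappa\tau k/8-1/4$ for all $k$. For $K\ge2$, at least a third of the indices $k<K$ satisfy $k\ge K/2$, so

$$\frac1K\sum_{k<K}\chi(u_k)\ge3.$$

By Cauchy–Schwarz, the complementary event contributes at least $-C/\sqrt K$ to the expectation of this average. For large $K_0$ the expectation is therefore at least one. Multiplying by $b\mu^2t_0$ proves the lemma. ∎

Since $2/(1-\gamma)>p$, we can fix $t_1\ge1$ and $K_1$, depending only on $\gamma$, such that

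$$(t_1/t_0)^{2/(1-\gamma)}>C_2(1+t_1)^p,\qquad K_1=\max\{K_0,t_1^{2p}\}.\tag{16}$$

### 4.3 Analysis of Large Learning Rates

In the third construction, the moving coordinate keeps another coordinate fluctuating in a quadratic well. By (7) and (8),

$$K\le K_1Hr^2\le K_1H^2\qquad\text{whenever }\sqrt b<K\le K_1B^2.\tag{17}$$

**Lemma 6.** *There is $H_0\ge2$, depending only on $\gamma$, such that a hard instance exists whenever $\sqrt b<K\le K_1B^2$, $\eta_\star\le\eta\le1$ and $H\ge H_0$.*

**Proof.** Put

$$r_1=\eta^{-1/p},\qquad \delta_1=(H/(\eta K))^{1/p},\qquad \beta=\sqrt b\,r_1\delta_1/H.$$

By (17), $1\le r_1\le\eta_\star^{-1/p}\le Cr$. Also $\delta_1\le\delta$, so $\beta\le C$ by (7). Consider first the untruncated sum

$$f_i=\delta_1x+\tfrac12y^2+\beta a_ixy,$$

started at zero. Write $X=\delta_1(\tilde x-x)/H$, $W=r_1(y-\tilde y)/H$ and $J_k=y_{k+1}-y_k$. The iteration becomes

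$$X_{k+1}-X_k=\frac1K\sigma(1+\zeta_kW_k),\qquad J_k=-\eta\,\sigma(y_k-\zeta_kr_1X_k)=-\frac1{r_1}\sigma\Big(\frac{y_k}{r_1}-\zeta_kX_k\Big).\tag{18}$$

The constants below do not depend on $H_0$ or $N$.

*Step 1: $\bar y$ and $\bar W$ are bounded.* Let $z=1+\bar y+\bar X$. By (18) and Lemma 1,

$$\overline{\mathbb E}J^2\le r_1^{-2}z^{2\gamma},\qquad -y_k\mathbb E_kJ_k\ge\gamma r_1^{-2}y_k^2(|y_k|+|X_k|)^{\gamma-1}.$$

Since $y$ starts at zero, telescoping $y^2$ gives $\overline{\mathbb E}[2yJ+J^2]\ge0$. Together with (4), this yields $\bar y^2\le Cz^p$.

The drift of $y$ points towards zero, so $\mathbb E_ky_K^2\le y_k^2+\mathbb E_k\sum_{l=k}^{K-1}J_l^2$. By Jensen's inequality,

$$\mathbb E|y_K|^p\le\mathbb E|y_k|^p+\Big(\mathbb E\sum_{l<K}J_l^2\Big)^{p/2}.$$

Average over $k$ and over the epochs. Since the first snapshot is zero, we get $\overline{\mathbb E}|\tilde y|^p\le\bar y^p+(K\,\overline{\mathbb E}J^2)^{p/2}$. Hence, by (8) and (17),

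$$\bar W\le\frac{2r_1}H\bar y+\frac{\sqrt K}Hz^\gamma\le Cz.$$

Finally, (18) gives $\bar X\le(1+\bar W)^\gamma\le Cz^\gamma$. Thus $z\le Cz^{p/2}$, and so $\bar y,\bar W\le C$.

*Step 2: the noise builds up.* Choose one of the $N$ epochs uniformly and independently of the run. In that epoch, Lemma 1 and Step 1 give

$$X_k=\frac1K\sum_{l<k}m_l+M_k,\qquad \gamma(1+|W_l|)^{\gamma-1}\le m_l\le1,$$

where $M$ is a martingale with $\mathbb EM_K^2\le C/K$.

With probability at least $3/4$, we have $K^{-1}\sum_{l<K}|W_l|\le C$. On this event, Jensen's inequality places the drift term in $[2c_1,1]$ for all $k\ge K/2$, for some $c_1\le1/2$. Since $K\ge H_0$, Doob's inequality gives $\max_k|M_k|\le c_1$ with probability at least $3/4$ when $H_0$ is large.

Let $k_0=\lceil K/2\rceil$. Let $k_1$ be the first $k\ge k_0$ with $X_k\notin[c_1,2]$, or $K$ if there is none. Then $k_1=K$ with probability at least $1/2$, so $\mathbb E(k_1-k_0)\ge K/6$.

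*Step 3: $y$ is often far from zero.* Suppose $X_k\in[c_1,2]$. Lemma 2(a) applies with $\nu=r_1X_k$ and $h=2r_1X_k/\sqrt b\le C$. Together with (18), it gives

$$|\mathbb E_kJ_k|\le Cr_1^{-2}(1+|y_k|),\qquad \mathbb E_kJ_k^2\le Cr_1^{-2}(1+|y_k|)^{2\gamma}.$$

Since $b\ge H_0$ is large, (5) shows that $\zeta$ lies in each of $[1,2]$ and $[-2,-1]$ with probability at least $1/10$. If $|y_k|\le1$, then on one of these two events $c_1^\gamma/r_1\le|J_k|\le5$. In that case $\mathbb E_k(1-\cos J_k)\ge cr_1^{-2}$.

Now use the identity

$$\cos y-\cos(y+J)=\cos y\,(1-\cos J)+\sin y\,\sin J,$$

together with $|\sin J-J|\le J^2$ and $1-\cos J\le J^2$. Put $p'=\max\{1,2\gamma\}<p$. The quantity $r_1^2\,\mathbb E_k[\cos y_k-\cos y_{k+1}]$ is at least $c-C|y_k|$ when $|y_k|\le1$, and is always at least $-C(1+|y_k|)^{p'}$. So for some $c_2>0$,

$$r_1^2\,\mathbb E_k[\cos y_k-\cos y_{k+1}]\ge c-C(1+|y_k|)^{p'}\mathbf 1_{|y_k|>c_2}.$$

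Sum over $k_0\le k<k_1$, take expectations and divide by $K$:

$$\frac{2r_1^2}K\ge\frac c6-C\,\overline{\mathbb E}\big[(1+|y|)^{p'}\mathbf 1_{|y|>c_2}\big].$$

The left side is at most $C/H_0$ by (8). For large $H_0$, Hölder's inequality and $\bar y\le C$ therefore give $\overline{\mathbb P}(|y|>c_2)\ge c_3$.

*Step 4: truncation.* The expected total variation of $\delta_1x$ over the run is $NH\,\overline{\mathbb E}|1+\zeta W|^\gamma\le CNH$. If $N\le cD/H$ with $c$ small, then $\delta_1x\ge-D$ throughout, except with probability $c_3/2$.

Replace the term $\delta_1x$ in $f_i$ by $\Psi(\delta_1x)$. The two runs agree outside the exceptional event, and $\partial_yf=y$. Hence $\mathbb E\|\nabla f(\hat w)\|_p\ge c_2c_3/2$. ∎

### 4.4 Complexity of PB-SVRGE

**Theorem 2.** *Let $1\le b\le n/4$, $K\ge1$ and $L\Delta/\varepsilon^2\ge CK^2$. For every $\eta>0$ there are a finite sum on $\mathbb R^5$ and a starting point, satisfying Assumptions 1 and 2, such that*

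$$\mathbb E\|\nabla f(\hat w)\|_p>\varepsilon\qquad\text{whenever }1\le N\le\frac{cL\Delta}{H\varepsilon^2}.$$

**Proof.** It suffices to find a hard instance for every $\eta$ and every $D\ge K^2$. Remark 1 then gives the theorem, with $D$ a constant multiple of $L\Delta/\varepsilon^2$. Unused coordinates can be added freely.

*Case 1: $\eta>1$.* Let $g=2^{-1/(1-\gamma)}$, so that $g^\gamma=2g$. Take all $f_i=f$, with $f'(x)=\max\{-g,\min\{x,g\}\}$, and start at $g$. The iterates alternate between $g$ and $g-2\eta g$. Thus $|f'|=g$ at every iterate.

*Case 2: $\eta\le1$ and $K\le K_1H_0H$.* Apply Lemma 3 with $\ell=x$ and $Q_i=0$.

In the remaining cases, $\eta\le1$ and $K>K_1H_0H$. In particular $K>\sqrt b$, by (7).

*Case 3: $t\le1$.* By (8), $r^4\le K$, so Lemmas 4 and 3 apply.

*Case 4: $t>1$ and $K\le K_1B^2$.* By (17), $H>H_0$, so Lemma 6 applies.

*Case 5: $1<t\le t_1$ and $K>K_1B^2$.* Here $t^pr^2\le t_1^pB\le\sqrt K$, so Lemmas 4 and 3 apply again.

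*Case 6: $t>t_1$ and $K>K_1B^2$.* Take the systems of Lemmas 4 and 5, both built for the rate $t_1\eta_\star$, and add them on disjoint coordinates. By (7), $\mu=(t_1/t_0)^{1/(1-\gamma)}\delta\le C$ and $b\mu^2=(t_1/t_0)^{2/(1-\gamma)}H$. By (16), the combined form $\ell$ has a positive mean increment per epoch at that rate.

Now multiply every $Q_i$ by $t_1/t$ and run at rate $\eta$. The estimators $v_k$ are unchanged, and all displacements are multiplied by $t/t_1$. The mean increment remains positive, and the one-step second moments are at most $C\eta^2\le C$. Lemma 3 applies. ∎

**Corollary 1.** *Let $d\ge5$, $1\le b\le n$ and $L\Delta/\varepsilon^2\ge Cn^2$. Choose $\eta$, $K\le n$ and $N$ so as to guarantee $\mathbb E\|\nabla f(\hat w)\|_p\le\varepsilon$ under Assumptions 1 and 2 at the least cost. This cost is $\Theta(\Gamma L\Delta/\varepsilon^2)$ component gradients, with $\Gamma$ as in (13). Its order is attained at $K=\lceil n/b\rceil$.*

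**Proof.** The upper bound follows from Theorem 1, applied with $\varepsilon/C$. For $b\le n/4$, Theorem 2 bounds the cost below by a constant times $\frac{n+2bK}H\cdot\frac{L\Delta}{\varepsilon^2}$. The numerator $n+2bK$ is at least each of

$$bK,\qquad n^{p/(1+2\gamma)}(bK)^{\gamma/(1+2\gamma)},\qquad n.$$

Dividing these by the three terms in the definition of $H$, respectively, gives $(n+2bK)/H\ge\Gamma$.

For $b>n/4$ we have $\Gamma\asymp b$. The noiseless instances of Cases 1 and 2 work for every $b$, with $K$ in place of $H$. They give $NK\ge cL\Delta/\varepsilon^2$, which suffices. ∎

**Corollary 2.** *Fix $b\le n/4$, $L>0$ and any $\eta>0$. For all sufficiently large $K$, there is a finite sum on $\mathbb R^5$ satisfying Assumption 1, with $f$ convex and attaining its minimum, on which $f(\tilde w^s)\to+\infty$ with probability at least $1/2$ when the run starts at zero.*

**Proof.** For $K\ge B^2$, we have $\eta_\star=B^{(3-\gamma)/2}/K$. After the rescaling of Remark 1, it follows that $t>t_1$ and $K>K_1B^2$ for large $K$. The linear system of Case 6 then has a positive mean increment per epoch; this part of the argument did not use $\eta\le1$.

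Each epoch has finitely many possible displacement sequences. By the strong law of large numbers, $\ell\to+\infty$ along the iterates almost surely. For large $D$, the run stays in $\{\ell\ge-D\}$ forever with probability at least $1/2$. On this event it coincides with the run on $f_i=\Psi(\ell)+Q_i$, whose average $\Psi(\ell)$ is convex. ∎

For $b=1$ we have $H=1$ at every epoch length, so $\Gamma\asymp n$. Ordinary SVRG attains $n^{2/3}$ with the same mini-batch size. Thus any fixed power $\gamma\in(0,1)$ removes the entire worst-case advantage of single-sample SVRG. Case 4 does not occur for $b=1$, so here the lower bound holds even for the best iterate of the run.

## 5. Conclusion

We determined the worst-case value of one PB-SVRGE epoch as a function of its length and mini-batch size, up to constants depending only on $\gamma$. That value saturates at $b^{(1+\gamma)/2}$ gradient steps once $K$ reaches $b^{1+\gamma}$. The gradient complexity consequently has three regimes and is minimized at $b\asymp n^{2/3}$.

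The lower bound concerns constant learning rates, a uniformly sampled output, and accuracies with $L\Delta/\varepsilon^2\ge CK^2$. The constants are not uniform as $\gamma$ approaches $0$ or $1$, so the results are compatible with the good performance that Yang (2023) observed at $\gamma=0.9$. We leave open whether adaptive rules, such as the Barzilai–Borwein rates of that paper, can improve the exponents.
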